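# Lower Bounds for Approximating Spanning Tree with Weighted Inner Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can approximate a minimum spanning tree whose cost includes the weights of its inner nodes. Li, Wang, Fleischer, Ge and Zhu obtained the factors $\Delta-1$ for maximum degree $\Delta$, $2(H_n-1)$ for $n$ nodes, and $3.106$ in metric spaces. We prove that for every sufficiently large fixed $\Delta$, no polynomial time algorithm achieves the factor $\ln\Delta-\ln\ln\Delta-\ln\ln\ln\Delta-C$ unless $NP\subseteq BPP$, where $C$ is an absolute constant. The earlier bound, proved under $P\neq NP$, loses an unspecified multiple of $\ln\ln\Delta$. If 3SAT with $m$ clauses has no randomized algorithm of time $2^{O(m^\eta)}$ for some $\eta>0$, we also exclude a factor $\ln n-O(\ln\ln n)$. Both bounds hold for unit node weights, and also for set cover and connected dominating set. Finally, we show by examples that $2(H_n-1)$ is the exact ratio of the greedy algorithm of Li et al., as they conjectured, and that no choice of the scaling parameter brings their metric algorithm below $2.556$.

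**Keywords:** Minimum spanning tree, hardness of approximation, bounded degree, set cover

## 1 Introduction

### 1.1 Problem Statement

An instance of the *minimum spanning tree with weighted inner nodes* (MSTI) problem is a connected graph $G$ with $n\ge3$ nodes and positive weights $w$ on its nodes and edges. For a spanning tree $T$, let $I_T$ be the set of its non-leaf nodes and put
$$sti(T)=\sum_{e\in E(T)}w(e)+\sum_{v\in I_T}w(v).$$
We look for a tree attaining the minimum value $msti(G)$. An instance is *metric* if $G$ is complete and its edge weights obey the triangle inequality. We call it a *unit instance* if every node has weight $1$ and every edge has weight $1/n$.

Li, Wang, Fleischer, Ge and Zhu [11] gave a $(\Delta-1)$-approximation for graphs of maximum degree $\Delta$, a greedy $2(H_n-1)$-approximation for all graphs, and a $3.106$-approximation for metric instances. Here $H_n=\sum_{i=1}^n1/i$. Assuming $NP\not\subseteq DTIME(n^{O(\log\log n)})$, they gave the lower bounds $(1-\epsilon)H_n$ in general and $1.463$ in the metric case. They conjectured that the analysis of their greedy algorithm is tight.

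Unit instances are essentially instances of connected dominating set, so stronger lower bounds follow from work on covering problems.

- Trevisan [19] proved that set cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. Chlebík and Chlebíková [3] carried this over to connected dominating set in graphs of maximum degree $\Delta$.
- Dinur and Steurer [5], using a reduction of Moshkovitz [15], proved that the factor $(1-\epsilon)\ln n$ is NP-hard for set cover. Assuming that NP needs randomized time $2^{m^{\Omega(1)}}$, Feige [6] excluded the factor $\ln n-O((\ln\ln n)^2)$.

On the other side, connected dominating set has a $(\ln\Delta+2)$-approximation [20], and greedy set cover has ratio $\ln n-\ln\ln n+O(1)$ [18]. Any stronger lower bound for unit instances must therefore come from the lower order terms.

### 1.2 Our Results

Our main result limits how far the factor $\Delta-1$ can be improved. Unless $NP\subseteq BPP$, for every sufficiently large fixed $\Delta$ it cannot be brought down to
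$$\ln\Delta-\ln\ln\Delta-\ln\ln\ln\Delta-C,$$
where $C$ is an absolute constant (Theorem 3). This replaces the unspecified coefficient of $\ln\ln\Delta$ in [19, 3] by $1+o(1)$. Our reduction is randomized, whereas theirs need only $P\ne NP$.

For general graphs we exclude the factor $\ln n-O(\ln\ln n)$, provided that 3SAT needs randomized time $2^{m^{\Omega(1)}}$ (Theorem 6). This removes the square from Feige's bound. For set cover it matches [18] up to the coefficient of $\ln\ln n$. Such a bound would be expected from the projection games conjecture of [15], but our proof does not need that conjecture.

The reduction follows the pattern of Lund and Yannakakis [12], Feige [6] and Moshkovitz [15]. In those reductions, each local gadget must on its own be hard to cover. We instead sample the elements of the whole instance and take one union bound over all possible covers. As a result, the degrees of the underlying game do not affect the set sizes, and its alphabet size enters only through a logarithm. Random sparsification has been used before for other bounded degree problems, for example in [19, 2, 10]. For Theorem 6 we also borrow from [5] the idea of repeating the game of Moshkovitz and Raz [16] a constant number of times.

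We then turn to the algorithms of [11]. For every $n\geq3$, the worst case ratio of their greedy algorithm is exactly $2(H_n-1)$ (Theorem 7). Their metric algorithm has ratio larger than $2.556$ for every value of its scaling parameter (Theorem 8). These two results are unconditional, but concern only those algorithms.

We use the following Chernoff bounds [14].

**Fact 1** *Let $X$ be a sum of independent 0/1 variables, with mean $\mu$. Then*

*(a) $\Pr[X\le\mu/2]\le e^{-\mu/8}$;*

*(b) $\Pr[X\ge t]\le2^{-t}$ for every $t\ge6\mu$.* □

Section 2 develops the reduction. Sections 3 and 4 apply it to bounded degree graphs and general graphs. Sections 5 and 6 contain the two examples, and Section 7 lists what remains open. Throughout, a randomized approximation algorithm has to meet its factor with probability at least $2/3$.

## 2 A Reduction from Projection Games

A *projection game* consists of a bipartite multigraph $(A,B,E)$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling gives each $a\in A$ a label $\sigma_a\in\Sigma_A$ and each $b\in B$ a label $\tau_b\in\Sigma_B$. It satisfies $e=(a,b)$ if $\pi_e(\sigma_a)=\tau_b$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

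All our games are *regular*: nodes on the same side have the same degree. Taking disjoint copies of a game preserves regularity and value. We write $s=|A|$, and $R$ denotes an integer upper bound on both alphabet sizes.

### 2.1 Random Elements

We build a covering problem whose sets are the *pairs* $(a,\sigma)\in A\times\Sigma_A$. A *random element* is drawn in two steps.

1. Choose $b\in B$ uniformly.
2. Independently for every $\tau\in\Sigma_B$, choose a uniform edge $e_\tau$ incident to $b$.

The pair $(a,\sigma)$ *covers* this element if, for some $\tau$, the edge $e_\tau$ has endpoint $a$ and $\pi_{e_\tau}(\sigma)=\tau$.

**Lemma 1.**

*(a) Every element is covered by at most $R^2$ pairs. Every pair covers a random element with probability at most $1/s$.*

*(b) If the game has value $1$, then some $s$ pairs cover all elements.*

*(c) Let $\gamma\ge5$ and suppose the game has value at most $\gamma^{-5}$. Then every set $P$ of at most $\gamma s$ pairs leaves a random element uncovered with probability at least $e^{-\gamma-4}$.*

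*Proof.* (a) For a given element, each $\tau$ determines the node $a$ and leaves at most $R$ choices for $\sigma$. This proves the first claim.

A pair $(a,\sigma)$ covers the random element only if, for some edge $e=(a,b)$, we chose $b$ and $e_{\pi_e(\sigma)}=e$. For a fixed edge this has probability $1/|E|$, and $a$ has $|E|/s$ edges.

(b) Take a labeling that satisfies all edges, and the pairs $(a,\sigma_a)$. Given an element drawn at $b$, let $a$ be the other endpoint of $e_{\tau_b}$. This edge is satisfied, so $(a,\sigma_a)$ covers the element.

(c) Let $L(a)=\{\sigma:(a,\sigma)\in P\}$. For fixed $b$ and a uniform edge $e=(a,b)$ at $b$, define
$$\ell_b=\mathbb E_e|L(a)|,\qquad p_{b,\tau}=\Pr_e[\tau\in\pi_e(L(a))].$$
Then $\sum_\tau p_{b,\tau}\le\ell_b$, and regularity gives $\mathbb E_b\,\ell_b=|P|/s\le\gamma$. The edges $e_\tau$ are independent, so an element drawn at $b$ is uncovered with probability exactly $\prod_\tau(1-p_{b,\tau})$.

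We first show that for most $b$, all the numbers $p_{b,\tau}$ are small. Let $\tau_b$ maximize $p_{b,\tau}$, and let $p_b$ be this maximum. Put
$$q_b=\mathbb E_e\left[\frac{\mathbf 1[\tau_b\in\pi_e(L(a))]}{|L(a)|}\right],$$
where the quotient is $0$ if $L(a)$ is empty. Label each $b$ by $\tau_b$. Label each $a$ by a uniform member of $L(a)$, or arbitrarily if $L(a)$ is empty. The expected fraction of satisfied edges is at least $\mathbb E_b\,q_b$, so $\mathbb E_b\,q_b\le\gamma^{-5}$. Applying the Cauchy–Schwarz inequality twice,
$$\mathbb E_b\,p_b\le\mathbb E_b\sqrt{q_b\ell_b}\le\sqrt{\gamma^{-5}\cdot\gamma}=\gamma^{-2}.$$

Call $b$ *good* if $p_b\le1/\gamma$. By Markov's inequality, at least a fraction $1-1/\gamma$ of $B$ is good. Hence the mean of $\ell_b$ over the good nodes is at most $\gamma/(1-1/\gamma)$. For good $b$, the inequality $1-p\ge e^{-p/(1-p)}$ gives
$$\prod_\tau(1-p_{b,\tau})\ge\exp\left(-\frac{\ell_b}{1-1/\gamma}\right).$$
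By Jensen's inequality, a random element is uncovered with probability at least
$$\left(1-\frac1\gamma\right)\exp\left(-\frac{\gamma}{(1-1/\gamma)^2}\right).$$
For $\gamma\ge5$ we have $1-1/\gamma\ge1/e$ and
$$\frac{\gamma}{(1-1/\gamma)^2}=\gamma+2+\frac{3\gamma-2}{(\gamma-1)^2}\le\gamma+3.$$
The claim follows. □

The next lemma shows that a small sample defeats all small covers at once.

**Lemma 2.** *Let $\gamma$ and $k$ be integers with $5\le\gamma\le R$ and*
$$k\ge16\,e^{\gamma+4}\,\gamma\ln R.\tag{1}$$
*Suppose the game has value at most $\gamma^{-5}$, and draw $N=ks$ independent random elements. With probability at least $0.99$, every set of at most $\gamma s$ pairs leaves more than $\frac12Ne^{-\gamma-4}$ of them uncovered.*

*Proof.* Fix such a set of pairs. By Lemma 1(c), the number of sampled elements it leaves uncovered has mean at least $Ne^{-\gamma-4}\ge16\gamma s\ln R$. By Fact 1(a), the conclusion fails for this set with probability at most $R^{-2\gamma s}$. The number of sets to consider is at most
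$$\sum_{i\le\gamma s}\binom{Rs}{i}\le\left(\frac{eR}{\gamma}\right)^{\gamma s}\le R^{\gamma s}.$$
The total failure probability is at most $R^{-\gamma s}\le5^{-5}$. □

### 2.2 The Graph

Let $X$ be a list of elements, with repetitions treated as distinct. If some element of $X$ is covered by no pair, then by Lemma 1(b) the game does not have value $1$, and our decision procedures reject at once. Otherwise, let $cov(X)$ be the least number of pairs covering $X$.

We construct a unit instance $G$ as follows.

- Take one node for each pair and one for each element of $X$. Join each pair to the elements it covers.
- Add a path of $h\ge1$ new nodes, called the *spine*. Join each pair to exactly one spine node.

**Lemma 3.** *We have $cov(X)\le msti(G)<cov(X)+h+1$. Consequently, if $\gamma\ge5$ and $h+1\le s/\gamma$, then the following hold.*

*(a) If $cov(X)\le s$, every $(\gamma-1)$-approximate tree has weight less than $\gamma s$.*

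*(b) If $cov(X)>\gamma s$, every spanning tree has weight more than $\gamma s$.*

*Proof.* Take the spine together with its edges to the pairs, and attach each element to a pair of a minimum cover. This spanning tree has at most $cov(X)+h$ inner nodes, and its edges weigh less than $1$ in total.

Conversely, let $T$ be any spanning tree. An element that is a leaf of $T$ is adjacent to an inner node, which is a pair covering it. For each element that is an inner node, choose any pair covering it. These pairs and the pairs in $I_T$ form a cover of size at most $|I_T|\le sti(T)$.

This proves the two inequalities and (b). Part (a) follows from $(\gamma-1)(1+1/\gamma)s<\gamma s$. □

## 3 A Lower Bound for Graphs of Maximum Degree $\Delta$

We use the standard consequence of the PCP theorem [1] and the parallel repetition theorem [17]. The regular form is obtained as in [6].

**Fact 2** *There is a constant $c\ge1$ with the following property. For every fixed $\epsilon\in(0,1/2]$, a 3SAT formula can be transformed in polynomial time into a regular projection game with alphabets of size at most $\epsilon^{-c}$. The value of the game is $1$ if the formula is satisfiable, and at most $\epsilon$ otherwise.* □

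**Theorem 3.** *There are constants $C$ and $\Delta_0$ such that the following holds for every fixed $\Delta\ge\Delta_0$. Unless $NP\subseteq BPP$, no polynomial time algorithm, deterministic or randomized, approximates MSTI on unit instances of maximum degree at most $\Delta$ within the factor*
$$\ln\Delta-\ln\ln\Delta-\ln\ln\ln\Delta-C.$$

*Proof.* Let $c$ be as in Fact 2. Put $C_0=4+\ln(768c)$ and $C=C_0+2$, and set
$$\gamma=\lfloor\ln\Delta-\ln\ln\Delta-\ln\ln\ln\Delta-C_0\rfloor,\qquad R=\lceil\gamma^{5c}\rceil,\qquad k=\lfloor\Delta/7\rfloor.$$
The factor in the theorem is at most $\gamma-1$. All estimates below hold once $\Delta$ is large enough. In particular, $5\le\gamma\le R$, and $R$ is polylogarithmic in $\Delta$. Condition (1) holds because
$$16e^{\gamma+4}\gamma\ln R\le16e^{4-C_0}\cdot\frac{\Delta}{\ln\Delta\,\ln\ln\Delta}\cdot\ln\Delta\cdot6c\ln\ln\Delta=\frac\Delta8\le k.$$

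*The construction.* Given a formula, apply Fact 2 with $\epsilon=\gamma^{-5}$, and take disjoint copies of the game so that $s\ge\Delta$. Draw $N=ks$ independent random elements. Call a pair *overloaded* if it covers at least $\Delta$ of them. Delete every element covered by an overloaded pair, and let $X$ be the remaining list.

Build $G$ as in Section 2.2, with $h=\lceil s|\Sigma_A|/(\Delta-2)\rceil$ and at most $\Delta-2$ pairs joined to each spine node. A spine node has degree at most $\Delta$. A pair is adjacent to one spine node and at most $\Delta-1$ elements. An element has degree at most $R^2\le\Delta$. So $G$ has maximum degree at most $\Delta$. Lemma 3 applies, since
$$h+1\le\frac{Rs}{\Delta-2}+\frac{2s}{\Delta}\le\frac s\gamma.$$

*Few elements are deleted.* Condition on the $i$-th sampled element. At most $R^2$ pairs cover it. Such a pair is overloaded only if it covers at least $\Delta-1$ of the other elements. By Lemma 1(a), the expected number of other elements that it covers is at most $k\le(\Delta-1)/6$. By Fact 1(b), the $i$-th element is therefore deleted with probability at most $R^22^{1-\Delta}$. By Markov's inequality, with probability at least $0.99$ the number of deleted elements is at most
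$$100R^22^{1-\Delta}N\le\tfrac12Ne^{-\gamma-4}.\tag{2}$$
The last inequality holds for large $\Delta$ because $e^\gamma\le\Delta$ and $R^2\le\Delta$.

*The gap.* If the formula is satisfiable, then $cov(X)\le s$ by Lemma 1(b), whatever the sample is. If it is unsatisfiable, then with probability at least $0.98$ both the conclusion of Lemma 2 and the bound (2) hold. In that case every set of at most $\gamma s$ pairs misses more elements than were deleted, so it does not cover $X$.

Now run the supposed approximation algorithm on $G$, and accept if it returns a spanning tree of weight less than $\gamma s$. By Lemma 3, we accept a satisfiable formula with probability at least $2/3$, and an unsatisfiable one with probability at most $0.02$. The running time is polynomial, so $NP\subseteq BPP$. □

## 4 A Lower Bound for the General MSTI

To obtain a bound in terms of $n$, we let $\gamma$ grow as a power of the formula size. The graph then has about $e^\gamma$ times as many nodes as the game. We therefore need a game of polynomial size and polynomially small value. Its alphabets, however, may be as large as $e^\gamma$. The following two results provide such a game.

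**Fact 4** (Moshkovitz and Raz [16]) *There is an integer $c\ge1$ with the following property. For all large $m$ and $m^{-1/c}\le\epsilon\le1/2$, a 3SAT formula with $m$ clauses can be transformed into a regular projection game with at most $(m/\epsilon)^c$ edges and alphabets of size at most $2^{\epsilon^{-c}}$. The time is polynomial in these two bounds. The value of the game is $1$ if the formula is satisfiable, and at most $\epsilon$ otherwise.* □

The *$t$-fold product* of a game has as nodes, edges and labels the $t$-tuples of those of the game, with the maps applied in each coordinate. Taking the product preserves regularity and value $1$.

**Fact 5** (Dinur and Steurer [5]) *If a projection game has value at most $\epsilon$, then its $t$-fold product has value at most $(4\epsilon)^{t/4}$.* □

**Theorem 6.** *There is a constant $C$ such that the following holds for every rational $\eta\in(0,1)$. Suppose that 3SAT with $m$ clauses has no bounded-error randomized algorithm of time $2^{O(m^\eta)}$. Then no polynomial time algorithm, deterministic or randomized, approximates MSTI on all sufficiently large unit instances within the factor*
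$$\ln n-\frac C\eta\ln\ln n.$$

*Proof.* Let $c$ be as in Fact 4, and let $m$ be large. Put
$$\gamma=\lceil m^\eta\rceil,\qquad\epsilon=1/\lfloor\gamma^{1/(2c)}\rfloor,\qquad t=80c.$$
Then $\epsilon\ge m^{-1/c}$, $\epsilon^{-c}\le\sqrt\gamma$ and $4\epsilon\le\gamma^{-1/(4c)}$.

Apply Fact 4, form the $t$-fold product, and take $2\gamma$ disjoint copies. If the formula is satisfiable, the resulting game has value $1$. Otherwise, by Fact 5, its value is at most $(4\epsilon)^{20c}\le\gamma^{-5}$. We may take $R=2^{t\lceil\sqrt\gamma\rceil}$, and then
$$\gamma\le R\le e^\gamma,\qquad2\gamma\le s\le2m^{2ct+1}.$$

Let $k$ be the least integer satisfying (1), so that $e^\gamma\le k\le e^\gamma m^3$. Draw a list $X$ of $ks$ random elements, and build $G$ with $h=1$. Its number of nodes $n=1+s|\Sigma_A|+ks$ satisfies
$$e^\gamma\le n\le e^\gamma m^{C_1},\qquad\text{where }C_1=2ct+5.$$
The lower estimate gives $\ln\ln n\ge\eta\ln m$. The upper estimate then gives
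$$\gamma\ge\ln n-C_1\ln m\ge\ln n-\frac{C_1}{\eta}\ln\ln n.$$
With $C=C_1+1$, the factor in the theorem is at most $\gamma-1$.

If the formula is satisfiable, then $cov(X)\le s$ by Lemma 1(b). Otherwise, by Lemma 2, with probability at least $0.99$ no $\gamma s$ pairs cover $X$. Since $h+1\le s/\gamma$, Lemma 3 lets us decide the formula as in the proof of Theorem 3. The construction and the approximation algorithm together take time $n^{O(1)}=2^{O(m^\eta)}$, a contradiction. □

**Remark.** Both proofs establish a gap for $cov(X)$ itself. Hence Theorem 3 also holds for unweighted set cover with sets of size at most $\Delta$, and Theorem 6 holds for unweighted set cover with $n$ elements. The argument of Lemma 3 shows that a minimum dominating set and a minimum connected dominating set of $G$ both have size between $cov(X)$ and $cov(X)+h$. So both theorems hold for these two problems as well.

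## 5 A Tight Example for the $2(H_n-1)$-Approximation

We recall the greedy algorithm of [11]. It maintains a forest, initially without edges. A *treestar* joins one tree of the forest, its center, to one or more other trees, using one edge for each. Its cost is the weight of these edges plus the weights of the nodes that become inner and have not yet been paid for. If it joins just two single nodes, the center is paid for as well. Its *relative cost* is its cost divided by the number of trees it merges. Each iteration adds a treestar of minimum relative cost.

Our example adapts the harmonic example for greedy set cover [4].

**Theorem 7.** *For every $n\ge3$, the supremum of the approximation ratio of this algorithm over instances with $n$ nodes is $2(H_n-1)$.*

*Proof.* The upper bound is proved in [11]. For the lower bound, fix $\theta\in(0,1)$ and take nodes $z,a,b_2,\dots,b_{n-1}$ with
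$$w(z)=1,\qquad w(a)=2\theta/n,\qquad w(b_j)=n.$$
Join $a$ to each $b_j$ by an edge of weight $2\theta/j$. Join $z$ to every other node by an edge of weight $\zeta$. We follow the run for $\zeta=0$. In every iteration the edge added is determined by strict inequalities, so the run is the same for all small $\zeta>0$.

In the first iteration, the treestar with center $a$ and leaf $z$ has relative cost $\theta/n$. A treestar with center $z$ or $b_j$ has relative cost at least $1/n$. A treestar with center $a$ that contains $r\ge1$ of the nodes $b_j$ costs more than $2\theta(r+1)/n$ and merges at most $r+2$ trees, so its relative cost exceeds $\theta/n$. Thus the algorithm joins $a$ to $z$ and pays for $a$.

Now suppose $j$ trees remain, where $2\le j\le n-1$. By induction, they are the single nodes $b_2,\dots,b_j$ and a star around $a$ in which $z$ is an unpaid leaf. A treestar that uses an edge at $z$ makes $z$ inner, so its relative cost is at least $1/j$. Any other treestar uses $r\ge1$ edges at $a$, and its relative cost is at least
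$$\frac{2\theta r}{j(r+1)}\ge\frac\theta j.$$
The value $\theta/j$ is attained by the single edge $ab_j$ and by no other set of edges. So this edge is added.

The output is the star around $a$, whose weight is at least
$$\frac{2\theta}n+\sum_{j=2}^{n-1}\frac{2\theta}j=2\theta(H_n-1).$$
The star around $z$ has weight $1+(n-1)\zeta$. Let $\zeta\to0$ and then $\theta\to1$. □

## 6 An Example for the Metric Algorithms

The metric algorithm of [11] has a parameter $\delta\ge1$. It treats every node as both a client and a facility. Writing $d$ for the edge weights, we describe its three stages.

1. Run the facility location algorithm of Jain, Mahdian and Saberi [9] with opening costs $\delta w$.
2. Lower the multiplier of the opening costs from $\delta$ to $1$. Open a facility whenever the saving in connection cost is at least its current cost.
3. Join the open facilities by a minimum spanning tree, and attach each other node to a nearest open facility.

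The factor $3.106$ is obtained with $\delta=7.36$. The $3.52$-approximation of [11] has the same form, since its facility location subroutine [13] consists of the first two stages with a smaller $\delta$.

The first two stages have a common description. At each moment there is a multiplier $\mu\ge1$, equal to $\delta$ in the first stage, and each node $j$ has a *value* $v_j$. While $j$ is unconnected, $v_j$ is the elapsed time. Afterwards it is the distance from $j$ to its facility. Node $j$ offers $\max\{v_j-d(i,j),0\}$ to each closed facility $i$. This facility opens as soon as its offers reach $\mu w(i)$, and all nodes with positive offers then connect to it. An unconnected node also connects when its value reaches the distance to an open facility.

Let $\varphi=0.2784\ldots$ be the solution of $\ln(1/\varphi)=1+\varphi$.

**Theorem 8.** *For every fixed $\delta\ge1$, the worst case ratio of this algorithm is at least $2+2\varphi>2.556$, even when all edge weights lie in $[1,2]$.*

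*Proof.* Let $K$ be large and put $\ell=2-1/K$. Take nodes $z,x_1,\dots,x_K$ with $d(z,x_i)=1$, $d(x_i,x_{i+1})=\ell$, and all other distances equal to $2$. This is a metric. Set
$$w(z)=\varphi K+2,\qquad w(x_K)=\frac1{2\delta},\qquad w(x_i)=\ell\min\left\{1,\frac{\varphi K}i\right\}\quad(i<K).$$

We claim that $z$ never opens. Until time $1$, its offers total at most $1$. The node $x_K$ opens at time $1/2$, so afterwards $v_z\le1$ and all values are at most $2$. Consider any later moment at which $z$ is still closed, and let $U$ be the set of closed nodes among the $x_j$. The open nodes have value $0$. If $U$ is empty, the offers to $z$ again total at most $1$.

Otherwise, let $x_i$ be the node of $U$ with the largest index, so that $|U|\le i<K$. Every open facility is at distance at least $\ell$ from every node of $U$. Hence the values in $U$ are either all equal to the elapsed time, or all in $[\ell,2]$. Also $v_{x_i}\le\mu w(x_i)$, because $x_i$ offers its whole value to itself and is still closed. Each $x\in U$ therefore offers to $z$ at most
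$$\max\{v_x-1,0\}\le\frac{v_x}2\le\frac{v_{x_i}}\ell\le\frac{\mu\varphi K}i.$$
The offers to $z$ total at most $1+\mu\varphi K<\mu w(z)$. This proves the claim.

In the second stage, a closed node $x_i$ saves at least $\ell\ge w(x_i)$ by opening its own facility. So all the $x_i$ are open at the end. Their unique minimum spanning tree is the path $x_1,\dots,x_K$, and the output has weight at least
$$(K-1)\ell+\sum_{i=2}^{K-1}w(x_i)=\left(2+2\varphi+2\varphi\ln\frac1\varphi\right)K-o(K).$$
The star around $z$ has weight $(1+\varphi)K+2$. Since $\ln(1/\varphi)=1+\varphi$, the quotient tends to $2+2\varphi$. □

## 7 Conclusion

Under the stated complexity assumptions, we have sharpened the lower bounds for MSTI in terms of both $\Delta$ and $n$. For connected dominating set in graphs of maximum degree $\Delta$, our lower bound is within $\ln\ln\Delta+\ln\ln\ln\Delta+O(1)$ of the factor in [20]. We do not know whether the coefficient $1$ of $\ln\ln\Delta$ is optimal, or whether Theorem 3 holds assuming only $P\neq NP$.

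We have not improved the hardness factor $1.463$ for metric MSTI. Metric facility location is now known to be approximable within this same constant $1.463\ldots$ [8, 7]. A larger lower bound for metric MSTI would therefore have to exploit the requirement that the inner nodes be connected.
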